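# Teaching and Following in Repeated Games When the Learner's Rate Is Unknown

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Setting and definitions
3. Past research on combining teaching and following
4. A criterion for simultaneous teaching and following
5. A teaching-following strategy
6. Discussion and future research

## 1. INTRODUCTION

### 1.1 Topic description and context

An agent in a repeated game can *teach*, by holding on to a commitment until a learning opponent adapts. It can also *follow*, by taking the opponent's behaviour as given and playing a best reply.

Knobbout [11], see also [12], combined the two in sequence. His strategy repeats the best pure commitment, and switches permanently to AWESOME [3] if its average payoff is too low after a deadline. He considers games in which the pure commitment value is at least the pure minimax value. There the strategy comes within $\epsilon$ of the commitment value against pure consistent learners with a known polynomial rate. It follows pure strategies after the switch, and in self-play it reaches a Nash outcome of the repeated game.

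### 1.2 Motivation

The deadline is computed from the learner's rate, so a slower learner is abandoned. Moreover, a stationary opponent that happens to pay the commitment value is never exploited further. Knobbout also leaves open mixed commitments, simultaneous instead of sequential optimality, and safety.

Removing the deadline is delicate, because a slow learner can resemble a stationary opponent for arbitrarily long. We determine how much following must be given up in order to teach without a deadline.

### 1.3 Objectives and results

We consider finite two-player games with known payoffs and observed actions. Let $L$ be the mixed Stackelberg value, with ties broken against us. We introduce a second value $W\le L$. In games without payoff ties, $W$ is our worst pure Nash equilibrium payoff, or $L$ if there is no pure equilibrium.

Suppose that against each stationary opponent we may incur expected regret $O(g(t)+\sqrt{t\ln 2t})$, where $g$ is a concave budget (Definition 4). Our main result, Proposition 11, is that the largest long-run average payoff we can guarantee almost surely against **every** no-regret learner is exactly

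$$
L\quad\text{if }\sum_t \frac{g(t)}{t^2}=\infty,
\qquad\qquad
W\quad\text{if }\sum_t \frac{g(t)}{t^2}<\infty .
$$

Thus in every game a single strategy teaches $L$ to all no-regret learners and has regret $O(t/\ln t)$ against all stationary opponents. This strategy is also safe in expectation, and in self-play it converges to a Nash outcome of the repeated game. If $W<L$, no strategy that teaches $L$ can improve $t/\ln t$ to $t/(\ln t)^{1+\epsilon}$.

If the learner's rate is known and polynomial, we also reach $L-\epsilon$ in polynomial time. In games without ties and without pure equilibria, we obtain a finite-time bound that adapts to the learner's actual regret (Proposition 12).

Two restrictions should be noted. No-regret learners form a smaller class than Knobbout's pure consistent learners, and Section 4.1 shows that his class cannot be kept. Also, we claim safety only for budgets with a divergent sum.

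### 1.4 Outline

Chapter 2 gives definitions and Chapter 3 reviews earlier work. Chapter 4 states our criterion and proves the upper bounds. Chapter 5 constructs strategies that attain them, and Chapter 6 discusses what remains open.

## 2. SETTING AND DEFINITIONS

### 2.1 Games and strategies

Our agent has action set $A$ and payoff $u$. The opponent has action set $B$ and payoff $v$. Both sets are finite with at least two elements, $n=|B|$, and payoffs lie in $[0,1]$. Examples are to be rescaled accordingly.

The game is repeated forever. In round $t$ we draw $a_t$ from a mixed action $x_t$, the opponent simultaneously chooses $b_t$, and both actions are observed. Our total payoff and the opponent's regret are

$$
U_t=\sum_{s\le t}u(a_s,b_s),\qquad
R_t=\max_{b}\sum_{s\le t}\big(v(a_s,b)-v(a_s,b_s)\big).
$$

We write $P_t$ and $\tilde R_t$ for the same quantities with $x_s$ in place of $a_s$. For a mixed action $y$ of the opponent, put

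$$
u^*(y)=\max_a u(a,y),\qquad
\ell(a,y)=u^*(y)-u(a,y),\qquad
r(a,y)=\max_b v(a,b)-v(a,y).
$$

Both $\ell$ and $r$ are 1-Lipschitz in $y$ for the 1-norm $\|\cdot\|$.

**Definition 1.** An opponent is *stationary* if it draws its actions independently from a fixed $y$. Our regret against it is
$$\mathrm{Reg}_t(y)=t\,u^*(y)-\mathbb E U_t=\mathbb E\sum_{s\le t}\ell(a_s,y).$$
An opponent is *no-regret* if $\limsup R_t/t\le0$ almost surely against every strategy.

No-regret strategies exist [10, 2], and the definition imposes no rate.

The letters $C$ and $c$ denote positive constants that depend only on the game and may change from line to line. We use

$$
w(t)=4n\sqrt{t\ln 2t},\qquad \theta(t)=w(t)/t .
$$

On the positive integers, $w$ is increasing, $\theta$ is nonincreasing, $\theta(t)\ge t^{-1/2}$, and $\theta(2^kt)\le\sqrt{k+1}\,2^{-k/2}\theta(t)$.

We need the maximal Azuma–Hoeffding inequality [2]. If each increment of a martingale $S$ with $S_0=0$ lies, given the past, in an interval of length $d$, then
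$$\Pr\big(\max_{s\le t}|S_s|>\lambda\big)\le2e^{-2\lambda^2/(d^2t)}.$$
For any pair of strategies it gives

$$
\Pr\big(|U_t-P_t|>w(t)\ \text{ or }\ |R_t-\tilde R_t|>w(t)\big)\le Ct^{-8}. \tag{1}
$$

Almost surely, the event in (1) occurs for only finitely many $t$.

### 2.2 Values of a game

**Definition 2.** Let $BR(x)$ be the set of the opponent's pure best replies to $x$. The *security value* and the *leader value* are
$$
M=\max_x\min_b u(x,b),\qquad L=\sup_x\min_{b\in BR(x)}u(x,b).
$$

Clearly $L\ge M$. Knobbout's $V_{teacher}$ is the same supremum over pure $x$ only, so $L\ge V_{teacher}$.

**Definition 3.** A mixed action $y$ is a *trap* if $r(a,y)=0$ for every $a$ with $\ell(a,y)=0$. The *trap value* is
$$
W=\min\Big\{L,\ \inf_{y\text{ a trap}}u^*(y)\Big\},
$$
where $\inf\emptyset=\infty$.

In words, a trap is a best reply to each of our best replies to it. Following a trap never gives the opponent a reason to move. Note that $W\ge M$.

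A game is *tie-free* if no column of $u$ and no row of $v$ contains two equal entries. Every pure action then has a unique best reply, so the traps are exactly the opponent's actions in pure Nash equilibria. Each such equilibrium pays us at most $L$, since we could commit to our part of it. This proves the description of $W$ in Section 1.3.

As in [11], a *Nash outcome of the repeated game* is a feasible payoff pair that gives each player at least its security value.

## 3. PAST RESEARCH ON COMBINING TEACHING AND FOLLOWING

### 3.1 Economic research

Von Stengel and Zamir [15] identify $L$ as the lowest equilibrium payoff of a leader who commits to a mixed action. Proposition 3 below is a form of their description. Reputation models, such as that of Cripps and Thomas [4], derive payoff bounds from the possibility of imitating a committed player. Schipper [14] shows that uncoupled Nash learners invite strategic teaching. These works do not ask the teacher to learn as well.

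### 3.2 AI research

**Teaching a learner.** Deng, Schneider and Sivan [7] show that a fixed mixed action comes within $\epsilon$ of the Stackelberg value against a no-regret learner with no weakly dominated action. D'Andrea [5] treats pessimistic values and several learners. Zhang, Ma and Mazumdar [16] obtain a loss of order $\sqrt{tf(t)}$ against a learner with regret bound $f$, and give a matching example. None of these teachers is required to follow stationary opponents.

**Combining behaviours.** AWESOME [3] follows eventually stationary opponents and converges in self-play. Powers and Shoham [13] combine optimality against stationary opponents, safety and a self-play guarantee. Their algorithm tries a mixed commitment, but their criteria promise no leader payoff against learners. DiGiovanni and Tewari [8] combine leader and follower experts, with a follower class defined by a specified regret bound. Handina et al. [9] show that a player given untrusted payoff advice cannot in general guarantee both near-Stackelberg payoff under good advice and no regret under bad advice.

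**Discussion.** To our knowledge, the value of teaching all no-regret learners while following all stationary opponents has not been determined before. Several of our tools are borrowed. Testing for stationarity, and playing an agreed solution until the opponent leaves it, come from [3]. Protecting a prescribed course of play by a no-regret fallback appears in Brown, Schneider and Vodrahalli [1]. Rare trials of growing length are used by de Farias and Megiddo [6].

## 4. A CRITERION FOR SIMULTANEOUS TEACHING AND FOLLOWING

### 4.1 The criterion

**Definition 4.** A *budget* is a function $g(t)=h(1)+\dots+h(t)$, where $h$ is nonincreasing with values in $[0,1]$. It is *large* if $\sum_t g(t)/t^2=\infty$, and *small* otherwise.

Since $1/s\le\sum_{t\ge s}t^{-2}\le2/s$, a budget is large exactly when $\sum_s h(s)/s=\infty$. By Cauchy condensation, this is equivalent to $\sum_j h(\tau K^j)=\infty$, for any fixed integers $\tau\ge1$ and $K\ge2$. For example, $h(s)=1/\ln(s+2)$ gives a large budget of order $t/\ln t$.

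**Definition 5.** A strategy *teaches* $V$ if $\liminf U_t/t\ge V$ almost surely against every no-regret opponent. It *follows within* $g$ if $\mathrm{Reg}_t(y)=O(g(t)+\sqrt{t\ln 2t})$ for every $y$. The *teaching value* of $g$ is the supremum of the values taught by strategies that follow within $g$.

Both demands apply to the same strategy. If $g(t)=o(t)$, such a strategy is *consistent* in the sense of [11]: against each stationary opponent, its average payoff converges in probability to the best-reply value.

We cannot ask it to teach all consistent opponents, let alone the larger pure consistent class of [11]. Consider the battle of the sexes in Figure 1. If a consistent strategy guaranteed more than 2 against every consistent opponent, so would its mirror image for the other player. This is impossible, because the two payoffs sum to at most 4.

| | Left | Right |
|---|---|---|
| Top | **3**, 1 | **0**, 0 |
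| Bottom | **0**, 0 | **1**, 3 |

*Fig. 1: Battle of the sexes, with $L=3$ and $W=1$.*

### 4.2 Formal properties

A no-regret learner can imitate any behaviour that has no regret against our particular strategy.

**Proposition 1.** *Suppose that $\limsup R_t/t\le0$ almost surely when our strategy $\sigma$ meets an opponent $\sigma'$. For every $\delta>0$ there is a no-regret opponent whose play against $\sigma$ coincides with that of $\sigma'$ with probability at least $1-\delta$.*

*Proof.* By Egorov's theorem there is a deterministic $f(t)=o(t)$ such that, with probability at least $1-\delta$, $R_t\le f(t)$ for all $t$. The new opponent plays $\sigma'$ until $R_t>f(t)$ for the first time, and then starts a no-regret strategy afresh. Against any strategy, it either keeps $R_t\le f(t)$ forever or switches after finitely many rounds. Hence it is no-regret. Against $\sigma$, it switches with probability at most $\delta$. □

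**Proposition 2.** *No strategy teaches more than $L$. No strategy that follows within a small budget teaches more than $W$.*

*Proof.* Fix our strategy. Let the opponent compute the conditional distribution of our next action, given the actions so far, and play the best reply that is worst for us. By (1), almost surely $\limsup R_t/t\le0$ and $\limsup U_t/t\le L$. Proposition 1 proves the first claim.

Now suppose that our strategy follows within a small budget, and let the opponent play a trap $y$ as a stationary strategy. Then
$$
\mathbb E\sum_s\frac{\ell(a_s,y)}{s}\le\sum_t\frac{\mathrm{Reg}_t(y)}{t^2}<\infty .
$$
By Kronecker's lemma, almost surely $\sum_{s\le t}\ell(a_s,y)=o(t)$. Since $A$ is finite, the rounds with $\ell(a_s,y)>0$ have density zero.

In every other round $r(a_s,y)=0$, so $b_s$, which lies in the support of $y$, is a best reply to $a_s$. Hence $\limsup R_t/t\le0$. The Azuma–Hoeffding inequality also gives $U_t/t\to u^*(y)$ almost surely. By Proposition 1, our strategy teaches at most $u^*(y)$. This holds for every trap. □

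A strategy that follows in time polynomial in $1/\epsilon$ and $1/\delta$, as targeted optimality in [11] demands, has regret $O(t^\alpha)$ for some $\alpha<1$. It therefore follows within a small budget. In Figure 1 it cannot guarantee more than 1 against all no-regret learners.

## 5. A TEACHING-FOLLOWING STRATEGY

### 5.1 The teaching strategy

We first choose the commitment.

**Proposition 3.** *There are mixed actions $x^0,x^1$, a set $B^*\subseteq B$, an action $b^*\in B^*$ and $\gamma>0$ such that:*

1. *for $b\in B^*$, we have $v(\cdot,b)=v(\cdot,b^*)$ and $u(x^0,b)\ge L$;*
2. *for $b\notin B^*$, we have $v(x^0,b^*)\ge v(x^0,b)$ and $v(x^1,b^*)\ge v(x^1,b)+\gamma$.*

*Proof.* Call $x$ generic if $v(x,b)\ne v(x,b')$ whenever the columns $v(\cdot,b)$ and $v(\cdot,b')$ differ. Generic points are dense. At a generic point, the best replies form one class of identical columns.

Let $\varphi(x)=\min_{b\in BR(x)}u(x,b)$. For $x'$ close to $x$ we have $BR(x')\subseteq BR(x)$, and so $\varphi(x')\ge\varphi(x)-\|x-x'\|$. Hence $\varphi$ tends to $L$ along some sequence of generic points. Pass to a convergent subsequence with a constant best-reply set $B^*$. Take $x^0$ to be its limit and $x^1$ its first term. □

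Call round $t$ *defiant* if $b_t\notin B^*$, and let $D_t$ count the defiant rounds up to $t$. The **teaching rule** plays
$$
x_t=(1-\eta_t)x^0+\eta_tx^1,\qquad \eta_t=\frac{D_{t-1}+1}{t}.
$$
The more the opponent has resisted, the stronger its incentive to comply. Let $F_t$ count the defiant rounds up to $t$ in which we did not use this rule.

**Proposition 4.** *Whatever we play in the other rounds, $D_t\le C\sqrt{t(\tilde R_t^++F_t)}$.*

*Proof.* Consider the opponent's regret with respect to $b^*$. Non-defiant rounds contribute zero. The $k$-th defiant round under the teaching rule contributes at least $\gamma k/t$, and every other defiant round at least $-1$. Therefore
$$
\tilde R_t\ge\frac{\gamma(D_t-F_t)^2}{2t}-F_t .
$$
Rearrange and use $F_t\le\sqrt{tF_t}$. □

The term $F_t$ reflects the main difficulty. While we follow, the opponent can accumulate negative regret and later spend it on resisting us.

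### 5.2 The following strategy

Let $N_t$ be the vector of the opponent's action counts, and let $\bar y_t=N_t/t$. There is an **alarm** at time $t$ if
$$
\max_{s\le t}\|N_s-s\,\bar y_t\|>w(t).
$$
There is never an alarm at time 1.

Fix an order on $A$. For each power of two $m$, let
$$S_m=\{a:\ell(a,\bar y_m)\le44\,\theta(m)\}.$$
In the block of rounds $(m,2m]$, the **following rule** plays the first $a\in S_m$ with $r(a,\bar y_m)>44\,\theta(m)$. If there is none, it plays the first member of $S_m$. Among near-best replies, it thus prefers one that gives the opponent regret.

**Proposition 5.**

1. *If there is no alarm in $(T,t]$, then $\|\bar y_t-\bar y_T\|\le22\,\theta(T)$.*
2. *Suppose the following rule is used throughout $(s_1,s_2]\subseteq(m,2m]$, and there is no alarm at $s_2-1$. Then for every $x$,*
$$\sum_{s_1<s\le s_2}\big(u(x,b_s)-u(a_s,b_s)\big)\le Cw(m).$$
3. *If there are finitely many alarms, then $\bar y_t$ converges to some $y$. The following rule eventually prescribes one fixed action $a$ with $\ell(a,y)=0$. Unless $y$ is a trap, $r(a,y)>0$.*
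4. *Against a stationary opponent, an alarm at $t$ has probability at most $2n(2t)^{-8}$. Against an opponent that is stationary from some round on, there are almost surely finitely many alarms.*

*Proof.* (1) Pass from $T$ to $t$ through the times $T,2T,4T,\dots$, ending at $t$. The $k$-th step ends at a time at most $2^kT$ that has no alarm. It therefore moves $\bar y$ by at most $w(2^kT)/(2^{k-1}T)=2\theta(2^kT)$. The total is at most $2\theta(T)\sum_{k\ge1}(k+1)2^{-k/2}<22\,\theta(T)$.

(2) Let $z=\bar y_{s_2-1}$. Then $\|N_{s_1}-s_1z\|\le w(2m)$ and $\|\bar y_m-z\|\le w(2m)/m$. Consequently
$$
\|N_{s_2}-N_{s_1}-(s_2-s_1)\bar y_m\|\le2w(2m)+2 .
$$
Our action is constant on the interval and belongs to $S_m$. So the sum is at most $44w(m)+2w(2m)+2$.

(3) By part 1, $\bar y_t$ is Cauchy, and its limit satisfies $\|\bar y_m-y\|\le22\theta(m)$ for large $m$. Hence, for large $m$, we have $a\in S_m$ exactly when $\ell(a,y)=0$, and $r(a,\bar y_m)>44\theta(m)$ exactly when $r(a,y)>0$. The claim follows from the definition of the rule.

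(4) For every $y$, an alarm at $t$ implies $\max_{s\le t}\|N_s-sy\|>w(t)/2$. For stationary play, apply the Azuma–Hoeffding inequality to each coordinate with $\lambda=2\sqrt{t\ln2t}$.

In general, let $y_j$ be the opponent's conditional mixed action in round $j$. Taking $\lambda=\sqrt{t\ln2t}$ and using Borel–Cantelli shows that, almost surely,
$$\max_{s\le t}\Big\|N_s-\sum_{j\le s}y_j\Big\|\le w(t)/4$$
for all large $t$. If eventually $y_j=y$, then $\sum_{j\le s}y_j-sy$ is bounded, so the alarms stop. □

### 5.3 The algorithm

The algorithm teaches during intervals called *lessons*, which may overlap, and follows at all other times. For a small budget we always run it with $h=0$.

**Algorithm 1.** The parameters are an integer $\tau\ge1$ and the function $h$. Define
$$
t_0=\tau,\qquad t_{j+1}=\big(\tau+1+\lfloor h(t_1)+\dots+h(t_j)\rfloor\big)\,t_j .
$$

1. The interval $(0,\tau]$ is the *opening lesson*.
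2. An alarm at time $s$ creates the lesson $(s,s^2]$.
3. Independently for each $j\ge0$, the interval $(t_j,t_{j+1}]$ is a *surprise lesson* with probability $h(t_{j+1})$.
4. Use the teaching rule in every round that lies in a lesson. Use the following rule in all other rounds.

We speak of *teaching rounds* and *following rounds* accordingly.

If $g$ is large, then $\sum_jh(t_j)=\infty$. Otherwise the quotients $t_{j+1}/t_j$ would be bounded by an integer $K$, and we would have $\sum_j h(t_j)\ge\sum_j h(\tau K^j)=\infty$. It follows that $t_{j+1}/t_j\to\infty$. By the second Borel–Cantelli lemma, there are almost surely infinitely many surprise lessons.

Call $s/s'$ the *ratio* of a lesson $(s,s']$. We record three facts.

- Every ratio is at most $1/2$. Hence the following rounds within a block $(m,2m]$ form an interval.
- Lessons ending at or after $\tau$ have ratio at most $\theta(\tau)$. The ratios tend to zero as the endpoints tend to infinity.
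- If $t$ is a following round, there is no alarm at $t-1$.

Suppose the algorithm is obeyed in rounds $(s_0,t]$. A teaching round $s$ pays at least $L-\eta_s$ if it is not defiant, and at least $L-1$ otherwise. In the following rounds, apply Proposition 5(2) with $x=x^0$ and sum over the blocks. This gives

$$
P_t\ge Lt-s_0-D_t-\sum_{s\le t}\eta_s-Cw(t). \tag{2}
$$

**Proposition 6.** *Algorithm 1 satisfies $\mathrm{Reg}_t(y)\le\tau+g(t)+C\sqrt{t\ln2t}$ for every $y$. If $h=0$ and the opponent is stationary from some round on, then almost surely the algorithm eventually plays only best replies.*

*Proof.* Round $s$ lies in a surprise lesson with probability at most $h(s)$. The expected total length of the lessons created by alarms is at most $\sum_ss^2\cdot2n(2s)^{-8}\le C$. So the teaching rounds cost at most $\tau+g(t)+C$ in expectation.

A following round in $(m,2m]$ costs at most $44\theta(m)+\|\bar y_m-y\|$, whose expectation is at most $C\theta(m)$. These costs sum to at most $Cw(t)$. The last assertion follows from Proposition 5(3) and 5(4). □

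The next proposition is the central step. One successful lesson protects our average payoff at all later times, however teaching and following alternate afterwards.

**Proposition 7.** *Let $0<\rho\le1$, let $(s_0,T_0]$ be a lesson, and let $t\ge T_0$. Suppose that:*

- *$\theta(T_0)\le\rho$, and every lesson ending at or after $T_0$ has ratio at most $\rho$;*
- *$\tilde R_s\le\rho s$ for $T_0\le s\le t$;*
- *Algorithm 1 is obeyed in rounds $(s_0,t]$.*

*Then $P_t\ge(L-C\rho^{1/4})t$.*

*Proof.* Let $T\in[T_0,t]$ be the end of a lesson. The teaching rule is used in all rounds of $(\rho T,T]$, so $F_T\le\rho T$. Proposition 4 gives
$$
D_T\le C\sqrt\rho\,T. \tag{3}
$$

Now let $s\in(T_0,t]$ be a following round, and let $T$ be the last teaching round before it. Then $T\ge T_0$ is the end of a lesson, and there is no alarm in $(T,s-1]$. By Proposition 5(1),
$$
\frac{D_{s-1}}{s-1}\le\frac{D_T}{T}+22\,\theta(T).
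$$
Together with (3) and $1\le w(T_0)\le\rho T_0$, this gives $D_s\le C\sqrt\rho\,s$.

We always have $F_s\le D_s$, and after $T_0$ the count $F_s$ grows only in following rounds. Hence $F_s\le C\sqrt\rho\,s$ throughout $[T_0,t]$. A second application of Proposition 4 gives $D_s\le C\rho^{1/4}s$ throughout $[T_0,t]$.

Thus $\eta_s\le C\rho^{1/4}$ for $T_0<s\le t$. For the earlier rounds, $\eta_s\le\sqrt{\eta_s}$ and (3) give
$$
\sum_{s\le T_0}\eta_s\le2\sqrt{T_0(D_{T_0}+1)}\le C\rho^{1/4}T_0 .
$$
Insert these bounds in (2), with $s_0\le\rho t$ and $w(t)\le\rho t$. □

The constant does not accumulate over successive lessons, because (3) is derived afresh at the end of each one.

**Proposition 8.** *Let Algorithm 1 play against any opponent.*

1. *Almost surely on the event $\limsup R_t/t\le0$, we have $\liminf U_t/t\ge L$ if $g$ is large, and $\liminf U_t/t\ge W$ if $h=0$.*
2. *Let $0<\epsilon<1$ and $\tau\ge C\epsilon^{-9}$. Outside an event of probability $C/\tau$, if $R_s\le c\epsilon^4s$ for all $s\ge\tau$, then $U_t\ge(L-\epsilon)t$ for all $t\ge\tau$.*

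*Proof.* (1) By (1), we may replace $R_t$ and $U_t$ with $\tilde R_t$ and $P_t$. Suppose there are infinitely many lessons. For each $\rho>0$, every sufficiently late lesson satisfies the hypotheses of Proposition 7 for all later $t$. Letting $\rho\to0$ gives $\liminf U_t/t\ge L$. This covers large budgets.

Suppose instead that there are finitely many lessons, and hence finitely many alarms. With $a$ and $y$ as in Proposition 5(3), we have $U_t/t\to u^*(y)$ and $R_t/t\to r(a,y)$. The hypothesis forces $r(a,y)=0$. So $y$ is a trap, and $u^*(y)\ge W$.

(2) The condition on $\tau$ ensures $\theta(\tau)\le c\epsilon^4$. Sum (1) over $t\ge\tau$. Outside the resulting event, apply Proposition 7 to the opening lesson with $\rho=2c\epsilon^4$, where $c$ is chosen small enough. □

The surprise lessons are what separates the two kinds of budget. Under a large budget they occur infinitely often, so a no-regret learner cannot stay in a trap worth less than $L$. Yet they contribute at most $g(t)$ to our expected regret.

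### 5.4 Safety and self-play

For safety we use Zinkevich's gradient ascent [17]. Keep a mixed action $z_s$. After each round in which it is used, replace it by the Euclidean projection of $z_s+s^{-1/2}u(\cdot,b_s)$ onto the simplex. In such a round, for every $x$,
$$
u(x,b_s)-u(z_s,b_s)\le\frac{\sqrt s}{2}\big(\|z_s-x\|_2^2-\|z_{s+1}-x\|_2^2\big)+\frac{|A|}{2\sqrt s}.
$$
Summation by parts shows that the regret over the rounds in which it is used, within any interval contained in $[1,t]$, is at most $C\sqrt t$.

If $L=M$, then also $W=M$, and from now on we use gradient ascent alone in place of Algorithm 1. It has $\mathrm{Reg}_t(y)\le C\sqrt t$, and $P_t\ge Lt-C\sqrt t$ against every opponent. By (1), it has all the payoff guarantees we need.

If $L>M$ and $g$ is large, we modify Algorithm 1 as follows. Call round $t$ an *emergency* if $P_{t-1}<M(t-1)$ and $t$ lies in neither the opening lesson nor a surprise lesson. In emergencies, use gradient ascent.

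**Proposition 9.** *For $L>M$ and large $g$, the modified algorithm keeps the regret bound of Proposition 6 and both parts of Proposition 8. Against every opponent it also satisfies*
$$\mathbb EU_t\ge Mt-\tau-g(t)-C\sqrt t .$$

*Proof.* Let $s\in[0,t]$ be the last time with $P_s\ge Ms$. Every round in $(s+1,t]$ is an emergency or lies in the opening lesson or a surprise lesson. Comparing with a maximin action, the emergencies among them fall short of $M$ by at most $C\sqrt t$ in total. The expected number of the other rounds is at most $\tau+g(t)$. This proves the new inequality.

Against a stationary opponent, emergencies cost at most $C\sqrt t$ in expectation. The remaining rounds are bounded exactly as in Proposition 6.

For Proposition 8, take $\rho$ so small that $L-C\rho^{1/4}>M$. Start from a late surprise lesson in part 1, and from the opening lesson in part 2. There is no emergency during that lesson. If there has been none since its start, Proposition 7 gives $P_t>Mt$, so round $t+1$ is not an emergency either. By induction no further emergency occurs, and the earlier proof applies. □

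For self-play we need an outcome that a no-regret learner cannot use to hold either player below its leader value. Write $L_i$ and $M_i$ for the values of player $i$. Call a player *indifferent* if its payoff does not depend on its own action. If the opponent is indifferent, then $L_1=M_1$, and symmetrically.

**Proposition 10.** *Every game has mixed actions $(x,y)$ with $u(x,y)\ge M_1$ and $v(x,y)\ge M_2$ such that one of the following holds:*

- *(a) $u(x,y)\ge L_1$ and $v(x,y)\ge L_2$;*
- *(b) neither of $x$ and $y$ is a best reply to the other.*

*If $L_i=M_i$ for some $i$, we can choose (a).*

*Proof.* If $L_2=M_2$, the pair $(x^0,b^*)$ satisfies (a), since a best reply earns at least the security value. The case $L_1=M_1$ is symmetric. So assume $L_i>M_i$ for both players. Then neither is indifferent.

Suppose some pair pays both players strictly more than their security values. Perturb it to a pair with full support at which each player has two actions with different expected payoffs. This pair satisfies (b).

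Suppose no such pair exists. Near $(1-\eta)x^0+\eta x^1$, for small $\eta>0$, there is a nonempty open set of mixed actions $x$ with $b^*\in BR(x)$ and $u(x,b^*)>M_1$. On this set $v(x,b^*)\ge M_2$, and by assumption equality holds. Hence $v(\cdot,b^*)$ is identically $M_2$. Symmetrically, there is an action $a^*$ with $u(a^*,\cdot)$ identically $M_1$, against which the opponent can earn more than $M_2$. The pair $(a^*,b^*)$ pays $(M_1,M_2)$ and satisfies (b). □

We can now assemble the result.

**Proposition 11 (main result).** *Consider a finite two-player game and a budget $g$.*

1. *If $g$ is large, its teaching value is $L$. Each player has a single strategy that teaches $L$ and satisfies*
$$
\mathrm{Reg}_t(y)\le g(t)+C\sqrt{t\ln2t}\quad\text{for every }y,
$$
$$
\mathbb EU_t\ge Mt-g(t)-C\sqrt t\quad\text{against every opponent.}
$$
2. *If $g$ is small, its teaching value is $W$. Each player has a single strategy that teaches $W$ and satisfies $\mathrm{Reg}_t(y)\le C\sqrt{t\ln2t}$ for every $y$.*
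3. *In both cases, when the two players use these strategies, their average payoffs converge to a Nash outcome of the repeated game.*
4. *Given $T\ge1$ and $\epsilon,\delta\in(0,1)$, put $\tau'=C(T\epsilon^{-4}+\epsilon^{-9}+\delta^{-1})$. At an additional cost of at most $\tau'$ in the bounds above, the strategies can be given the following further property. If with probability at least $1-\delta$ the opponent has $R_s\le c\epsilon^4s$ for all $s\ge T$, then with probability at least $1-2\delta$ we have $U_t\ge(L-\epsilon)t$ for all $t\ge\tau'$.*

*Proof.* Proposition 2 gives the upper bounds on the teaching values. For the construction, take $T=0$ and $\tau=1$ when part 4 is not wanted.

Let $(x,y)$ be given by Proposition 10, choosing (a) if some $L_i=M_i$. Also fix a full-support pair $(x',y')$ at which every player who is not indifferent fails to play a best reply.

Both players compute the same deterministic path of joint actions. Its counts track $x'\otimes y'$ during the first $T$ rounds, and $x\otimes y$ afterwards, with bounded rounding error. In each round $j^2$, overwrite the path: both players use their first action if $j$ is odd and their second action if $j$ is even. This changes the counts up to time $t$ by $O(\sqrt t)$.

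Each player keeps to the path until the other leaves it. It then starts afresh the strategy constructed above: gradient ascent if $L=M$, and otherwise Algorithm 1, modified as in Proposition 9 when $g$ is large.

*Self-play.* Neither player leaves the path, so the average payoffs converge to those of $(x,y)$.

*Following.* A stationary opponent matches the first $2k$ square rounds with probability at most $4^{-k}$. Its expected time on the path is therefore bounded by an absolute constant. The bounds of Propositions 6 and 9 apply from then on.

*Safety.* Along the path, our total payoff falls at most $T+C\sqrt t$ below $Mt$. After the restart, for large $g$, Proposition 9 or the gradient ascent bound applies.

*Teaching.* Consider a play with $\limsup R_t/t\le0$. If the opponent never leaves the path, then $y$ is a best reply to $x$. So (a) holds, and we earn at least $L$. If it leaves, its regret counted from the restart differs from $R_t$ by a bounded amount, and Proposition 8(1) applies.

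*Part 4.* Take $T$ larger than a suitable constant, and take $\tau=\lceil C(T\epsilon^{-4}+\epsilon^{-9}+\delta^{-1})\rceil$.

If the opponent is indifferent, then $L=M$. The path and gradient ascent give $P_t\ge Lt-T-C\sqrt t$, and (1) finishes the proof.

Otherwise, staying on the path for $T$ rounds gives the opponent regret at least a constant times $T$. For small $c$, an opponent obeying the regret bound has therefore left by round $T$. At any time $s\ge\tau$ after the restart, its regret counted from the restart is at most
$$c\epsilon^4(s+T)+T\le3c\epsilon^4s .$$
Apply Proposition 8(2) with $\epsilon/2$, decreasing $c$ if necessary. The rounds before the restart cost at most $T\le\epsilon t/2$. □

Part 3 cannot be strengthened to convergence to a stage-game equilibrium. In such play both players would have vanishing regret. By Proposition 1, two strategies that teach 3 in Figure 1 would then both have to earn 3.

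### 5.5 Games without pure equilibria

In a tie-free game without pure equilibria, $W=L$ and no surprise lessons are needed. In this case we can also bound the loss in finite time without knowing the learner's rate.

**Proposition 12.** *Consider a tie-free game without pure Nash equilibria, and run Algorithm 1 with $h=0$ and $\tau=1$. For every opponent, every $t$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
Lt-U_t\le C\sqrt{t\Big(\max_{s\le t}R_s^++\sqrt{t\ln(2t/\delta)}\Big)} .
$$

*Proof.* Put $Z=\max_{s\le t}\tilde R_s^++w(t)$. We will show that $F_t\le CZ$. Proposition 4 then gives $D_s\le C\sqrt{sZ}$ for $s\le t$, and (2) gives $Lt-P_t\le C\sqrt{tZ}$. The maximal Azuma–Hoeffding inequality converts this into the stated bound, which is trivial when the term in brackets exceeds $t$.

If there is no following round up to $t$, then $F_t=0$. Otherwise let $(T,T']$ be the last maximal interval of following rounds within $[1,t]$. A lesson ends at $T$, so at most $\sqrt T\le Z$ following rounds precede this interval. It suffices to show that the number $d$ of defiant rounds in $(T,T']$ is at most $CZ$.

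*Step 1: $T'\le C\max(T,Z)$.* The minimum $\kappa$ of $\ell(a,y)+r(a,y)$ is positive. Indeed, a zero would be a pure equilibrium, since the game is tie-free. Choose $m_0$ with $88\theta(m_0)<\kappa$. For $m\ge m_0$, every $a\in S_m$ has $r(a,\bar y_m)>\kappa/2>44\theta(m)$. So the following rule plays the first member of $S_m$.

Let $z=\bar y_{T'-1}$, and consider the powers of two $m$ with $\max(T,Z,m_0)\le m\le T'/2$. By Proposition 5(1), $a\in S_m$ if $\ell(a,z)\le22\theta(m)$, and $a\notin S_m$ if $\ell(a,z)>66\theta(m)$. Since $\theta(2^7m)\le\theta(m)/4$, each action is undecided for at most seven consecutive values of $m$. Hence $S_m$ changes at most $8|A|$ times.

Fix $J$ with $2^J\kappa>6$. If there were more than $(8|A|+1)J$ such values of $m$, then $S_m$ would be constant from some $m_1$ to $m_2=2^Jm_1$. We would play one action $a\in S_{m_2}$ throughout $(m_1,m_2]$, and so
$$
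\tilde R_{m_2}\ge m_2\,r(a,\bar y_{m_2})-2m_1>m_1\ge Z .
$$
This contradiction proves Step 1.

If $T\le C_1Z$, for a constant $C_1$ chosen below, then $d\le T'\le CZ$ and we are done. So assume $T>C_1Z$, and put $p=\sqrt{Z/T}$.

*Step 2: following $b^*$ gives the opponent regret.* Since the game is tie-free, $B^*=\{b^*\}$. Let $a^\circ$ be our best reply to $b^*$.

Every $x$ with $b^*\in BR(x)$ has $u(x,b^*)\le L$, because mixing in a little of $x^1$ makes $b^*$ the unique best reply. Also $x^0\ne a^\circ$, as there is no pure equilibrium. Thus every point of the segment $(x^0,a^\circ]$ pays more than $L$ against $b^*$, and none of them has $b^*$ as a best reply. Some action $b'$ beats $b^*$ at points of this segment arbitrarily close to $x^0$. It satisfies
$$
v(x^0,b')=v(x^0,b^*),\qquad \beta:=v(a^\circ,b')-v(a^\circ,b^*)>0 .
$$

*Step 3: counting the defiant rounds.* For $s\le T$, Proposition 4 gives $D_s\le C\sqrt{sZ}$. In particular $D_T+\sum_{s\le T}\eta_s\le CpT$.

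For $T/2\le s<T'$ we have $\theta(s)\le Z/s\le2p^2$. We also have $\|\bar y_s-b^*\|\le Cp$, using Proposition 5(1) when $s>T$. If $C_1$ is large enough, then $p$ is so small that $S_m=\{a^\circ\}$ in every block meeting $(T,T']$.

Write $k=T'-T$. The absence of an alarm at $T'-1$ gives
$$
d\le Cpk+2Z .
$$
Now consider the opponent's regret with respect to $b'$ at time $T'$. A non-defiant teaching round $s$ contributes at least $-\eta_s$. A non-defiant round in $(T,T']$ contributes $\beta$. Every other round contributes at least $-1$. Therefore
$$
Z\ge\beta k-2d-D_T-\sum_{s\le T}\eta_s-\sqrt T .
$$
Since $\sqrt T\le Z=p^2T$, this gives $(\beta-Cp)k\le CpT$. For $C_1$ large enough we obtain $k\le CpT$, and so $d\le Cp^2T+2Z\le CZ$. □

### 5.6 Discussion of the algorithm

| | Left | Right |
|---|---|---|
| Top | **2**, 1 | **1**, 0 |
| Bottom | **3**, 0 | **0**, 1 |

*Fig. 2: A tie-free game without pure equilibria.*

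The following table compares the values in three games.

| Game | $V_{teacher}$ of [11] | Small budget ($W$) | Large budget ($L$) |
|---|---|---|---|
| Figure 1 | 3 | 1 | 3 |
| Stackelberg game of [11, Fig. 6.3] | 3 | 2 | 11/3 |
| Figure 2 | 2 | 5/2 | 5/2 |

The guarantee in [11] requires a known rate, while the last two columns require none. With a known rate, Proposition 11(4) gives $L-\epsilon$ under either kind of budget.

Figure 2 also shows that the square root in Proposition 12 cannot be improved in general. The argument adapts the example of [16]. Fix $1\le Z\le t$, let $\eta=\frac12\sqrt{Z/t}$, and let $q_s$ be our conditional probability of playing Top. The opponent plays Right whenever $q_s\le1/2$. It also plays Right in the first $\lfloor\sqrt{tZ}\rfloor$ rounds with $1/2<q_s\le1/2+\eta$. Otherwise it plays Left. Then $\tilde R_s\le Z$ at all times.

Relative to $L=5/2$, a round with Right costs us at least $3/2$, and a round with Left costs $q_s-1/2>0$. Either the opponent uses all its exceptional rounds, or every round up to $t$ costs us at least $\eta$. In both cases $Lt-P_t\ge\frac12\sqrt{tZ}$. This matches Proposition 12, up to a constant and for fixed $\delta$, whenever $Z\ge\sqrt{t\ln2t}$.

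## 6. DISCUSSION AND FUTURE RESEARCH

### 6.1 Discussion

Whether teaching conflicts with following is decided by the traps of the game. If no trap is worth less than $L$, we can teach $L$ to every no-regret learner and follow with regret $O(\sqrt{t\ln t})$. Otherwise, teaching anything above $W$ requires a large budget, and any large budget suffices for $L$.

The mode of convergence matters. Under a large sublinear budget, we teach almost surely, but follow and remain safe in expectation. The proof of Proposition 2 shows that a strategy whose average payoff converges almost surely to the best-reply value against every stationary opponent teaches at most $W$.

### 6.2 Future research

We have not determined the teaching value of a small budget when safety is required as well. Our self-play outcome is enforceable, but it need not be undominated, as [13] demands. It would also be natural to enlarge the followed class to all opponents whose mixed actions converge, or to opponents with bounded memory. With more than two players, some opponents may be stationary while others learn, and the appropriate notion of a trap remains to be found.
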